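\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Loss}{\mathcal{L}_\beta}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{On optimal solutions of Wasserstein GANs over all non-linear generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form solutions of the population Wasserstein generative adversarial network (WGAN) are known for linear generators with Gaussian data, where the answer is principal component analysis (PCA), and for one-dimensional data. We study the quadratic WGAN in any dimension $d$, over all non-linear generators with $r$ Gaussian inputs, with a penalty of weight $\beta$ on the mean squared Jacobian. Our main result is a sharp entropy inequality. For every data distribution, the loss is at least the Shannon lower bound at rate $\frac r2\log(1+1/\beta)$. For Gaussian data with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, we deduce that rescaled $r$-PCA is globally optimal if and only if $\lambda_{r+1}/\lambda_r\le\beta/(1+\beta)$. For non-Gaussian data with independent leading components and a similar gap, we find the optimal generator, including its activation functions, in closed form. Finally, for i.i.d.\ data with a positive continuous density on a compact interval, a single layer with a periodic activation attains the bound as $d\to\infty$ and then $\beta\to0$, at every ratio $r/d\in(0,1)$.
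\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \cite{GAN} represents a distribution on $\R^d$ as the image of $r$ Gaussian variables under a neural network (NN), called the generator. Usually $r<d$. The Wasserstein GAN (WGAN) \cite{WGAN} selects the generator whose output is closest to the data in Wasserstein distance. A basic question is what this generator is when the data distribution is known exactly.

Feizi {\it et al.} \cite{Feizi} answered it in the linear-quadratic-Gaussian (LQG) setting: for Gaussian data and quadratic cost, the best linear generator performs $r$-PCA. Related answers hold for the first-order distance \cite{ChoSuh} and under entropic regularization \cite{Reshetova}. Huang {\it et al.} \cite{Huang} asked for optimal solutions with non-linear generators and non-Gaussian data. They found closed forms for $d=1$ with a fixed activation function. For large $d$ they turned to the sliced Wasserstein distance, for which a linear generator is asymptotically optimal on weakly dependent data. This leaves open the classical WGAN with $d>1$. Even for Gaussian data, these works do not say whether a non-linear generator improves on PCA.

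The question requires some control of the generator, because space-filling maps make the distance arbitrarily small even with one input \cite{Bailey}. Practitioners regularize the Jacobian of the generator \cite{Odena,Karras}, and Sobolev penalties are standard in manifold fitting \cite{Smola}. Kobayashi {\it et al.} \cite{Kobayashi} prove existence and an asymptotic lower bound under a Sobolev budget, with a free latent distribution. Gaussian functional inequalities are known to force large derivatives on generators of multimodal data \cite{Salmona,Tam}. These results do not identify optimal generators.

In this paper, we penalize the mean squared Jacobian and place no other restriction on the generator (Sec.~\ref{sec:problem}). In Sec.~\ref{sec:entropy} we give a lower bound on the loss that holds for all data and all dimensions. In Sec.~\ref{sec:exact} we use it to determine exactly when PCA is optimal, and to solve a class of non-Gaussian problems in closed form. In Sec.~\ref{sec:highdim} we show that non-linear generators attain the bound for high-dimensional i.i.d.\ data and small penalty. There, in contrast with the sliced WGAN, linear generators lose an unbounded factor. The proofs are in Sec.~\ref{sec:proofs}, and Sec.~\ref{sec:examples} contains examples.

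The closest earlier result to our lower bound is Mourtada's theorem \cite{Mourtada} that the Wills functional of a set decreases under contractions; see \cite{Vitale} for the Gaussian form of this functional and \cite{Aishwarya} for an entropic relative. Such comparisons need a bound on every increment of a map, which the mean squared Jacobian does not provide. We prove instead that a version of the Wills functional with prescribed masses is concave in the Gram matrix. Its tangent at the linear generator turns out to be the Jacobian penalty. The concavity rests on Cordero-Erausquin's variance inequality \cite{Cordero} for the matrix weights introduced by Raufi \cite{Raufi}, and we smooth the maximum as in \cite{Chatterjee}. Our achievability proof combines the folding idea of \cite{Shannon,Bailey} with soft covering \cite{HanVerdu}.

We use the following notation. The standard Gaussian measure on $\R^r$ is $\gamma_r$, and $\Phi$ is the cumulative distribution function (CDF) of $\gamma_1$. The push-forward of $\nu$ by $G$ is $G\#\nu$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural, $h$ is differential entropy, and $N(X)=e^{2h(X)/d}/(2\pi e)$ is the entropy power of $X\in\R^d$.

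\section{Problem Formulation}\label{sec:problem}
The data $X\sim\mu$ lies in $\R^d$ and has a finite second moment. The generator input is $Z\sim\gamma_r$. A \emph{generator} is any map $G:\R^r\to\R^d$ in the Sobolev space $H^1(\gamma_r)$, which means that $\E\|G(Z)\|^2<\infty$ and
\[
\En(G):=\E\|\nabla G(Z)\|_F^2<\infty ,
\]
where $\nabla G$ is the $d\times r$ Jacobian. The squared Wasserstein distance $\W^2(\mu,G\#\gamma_r)$ is the minimum of $\E\|X-G(Z)\|^2$ over couplings of $X$ and $Z$. For $\beta>0$, the population WGAN that we study is
\begin{equation}\label{eq:wgan}
\Loss^*:=\min_G\Loss(G),\qquad \Loss(G):=\W^2(\mu,G\#\gamma_r)+\beta\,\En(G).
\end{equation}
Throughout the paper,
\[
\alpha:=\frac{\beta}{1+\beta}\in(0,1).
\]

The minimum in \eqref{eq:wgan} is attained, since $H^1(\gamma_r)$ embeds compactly in $L^2(\gamma_r)$. A minimizer also solves the unpenalized WGAN among generators with no larger $\En$. The loss is continuous on $H^1(\gamma_r)$, where both $C_c^\infty$ maps and ReLU NNs with one hidden layer are dense. Hence $\Loss^*$ is also the infimum over such NNs of unrestricted width.

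For a fixed coupling, the best generator is explicit. Let $\mathsf P_t u(z)=\E u(e^{-t}z+\sqrt{1-e^{-2t}}Z)$ be the Ornstein--Uhlenbeck semigroup, and put
\begin{equation}\label{eq:R}
R:=\int_0^\infty e^{-t}\,\mathsf P_{\beta t}\,dt .
\end{equation}
This operator multiplies the Hermite component of degree $k$ by $1/(1+\beta k)$. Write $\bar X_i(Z)=\E[X_i\mid Z]$, and let $\langle\cdot,\cdot\rangle$ be the Gaussian $L^2$ inner product. Expanding $G_i$ in Hermite polynomials and completing squares gives
\begin{equation}\label{eq:fixed}
\E(X_i-G_i(Z))^2+\beta\En(G_i)\ \ge\ \E X_i^2-\langle\bar X_i,R\bar X_i\rangle ,
\end{equation}
with equality if and only if $G_i=R\bar X_i$. Thus \eqref{eq:wgan} amounts to maximizing a convex function over all couplings, and local conditions do not certify a solution.

\begin{table}[!t]
\caption{Comparison with earlier solutions of the quadratic population WGAN}\label{tab}
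\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Paper/Theorem & Generator & Data & Loss & Result\\ \hline
\cite{Feizi} & Linear & Gaussian & Classical & Closed form\\ \hline
\cite{Huang} & Fixed activation & Continuous, $d=1$ & Classical & Closed form\\ \hline
\cite{Huang} & Any & Weakly dependent & Sliced & Loss tends to $0$\\ \hline
Theorem \ref{thm:entropy} & Any & Any density & \eqref{eq:wgan} & Sharp lower bound\\ \hline
Theorem \ref{thm:gauss} & Any & Gaussian & \eqref{eq:wgan} & Exact PCA threshold\\ \hline
Theorem \ref{thm:nongauss} & Any & Non-Gaussian, with a gap & \eqref{eq:wgan} & Closed form\\ \hline
Theorem \ref{thm:iid} & Any & Bounded i.i.d. & \eqref{eq:wgan} & Asymptotic value\\ \hline
\end{tabular}
\end{table}

\section{Main Results}
Table~\ref{tab} compares the four theorems of this section with earlier work.

\subsection{An entropy bound for all generators and all data}\label{sec:entropy}

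\begin{theorem}\label{thm:entropy}
Let $d,r\ge1$ and $\beta>0$, and let $X$ have a density with $h(X)>-\infty$. For any generator $G$ and any coupling of $X$ and $Z$, the matrix
\begin{equation}\label{eq:M}
M:=\E\big[(X-G(Z))(X-G(Z))^T\big]+\beta\,\E\big[\nabla G(Z)\nabla G(Z)^T\big]
\end{equation}
satisfies
\begin{equation}\label{eq:main}
h(X)\le\frac12\log\det(2\pi eM)+\frac r2\log\Big(1+\frac1\beta\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:slb}
\Loss^*\ \ge\ d\,N(X)\,\alpha^{r/d}.
\end{equation}
\end{theorem}

Both inequalities are sharp for every $r\le d$ and every $\beta$. Take $X$ Gaussian with independent coordinates, the first $r$ of variance $1$ and the others of variance $\alpha$. With $Z=(X_1,\dots,X_r)$ and $G(z)=(z,0)/(1+\beta)$, we get $M=\alpha\mathbf I$ and equality holds.

The right side of \eqref{eq:slb} is the Shannon lower bound on the distortion of $X$ after $r$ uses of a Gaussian channel with signal-to-noise ratio $1/\beta$. The usual data processing argument does not prove it. If $Z$ is sent through that channel, the best estimator recovers a fraction $(1+\beta)^{-k}$ of the energy of $\bar X_i$ in degree $k$. By \eqref{eq:fixed}, the generator recovers the fraction $1/(1+\beta k)$, which is larger for every $k\ge2$.

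The proof, in Sec.~\ref{sec:pf1}, discretizes the latent space and describes a generator by the Gram matrix of its outputs. We bound the entropy of $X$ by a function of that matrix and show that this function is concave. We then bound it by its tangent at a linear generator.

\begin{remark}
For $X\sim\gamma_d$, inequality \eqref{eq:additive} below reads $2\E[X^TG(Z)]\le\E\|G(Z)\|^2+\beta\En(G)+r\log(1+1/\beta)$ under every coupling. Rescaling $G$ and letting $\beta\to\infty$ gives
\[
\E[X^TG(Z)]\le\sqrt{r\,\En(G)} .
\]
This is an inequality of Sudakov--Fernique type in which the increments are controlled only on average.
\end{remark}

\subsection{Exact solutions in every dimension}\label{sec:exact}
First let $X\sim\mathcal N(0,\mathbf K)$ and $r<d$. Let $\mathbf K$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $u_i$. For a fixed coupling, the best affine generator has loss $\Tr\mathbf K-\|C\|_F^2/(1+\beta)$, where $C=\E[XZ^T]$. Since $CC^T\preceq\mathbf K$ has rank at most $r$, a best affine generator is the rescaled $r$-PCA solution
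\begin{equation}\label{eq:pca}
G_{\rm PCA}(z)=\frac1{1+\beta}\sum_{i\le r}\sqrt{\lambda_i}\,z_iu_i,\qquad
\Loss(G_{\rm PCA})=\alpha\sum_{i\le r}\lambda_i+\sum_{i>r}\lambda_i .
\end{equation}

\begin{theorem}\label{thm:gauss}
For $X\sim\mathcal N(0,\mathbf K)$ and $r<d$, the following hold.
\begin{itemize}
\item[(a)] $\displaystyle\Loss^*\ge\min\Big\{\sum_{i=1}^d\lambda_i\alpha^{t_i}:\ t\in[0,1]^d,\ \sum_it_i\le r\Big\}$.
\item[(b)] If $\lambda_{r+1}\le\alpha\lambda_r$, the minimizers of \eqref{eq:wgan} are exactly the maps $z\mapsto G_{\rm PCA}(Oz)$ with $O$ orthogonal.
\item[(c)] If $\lambda_{r+1}>\alpha\lambda_r$, no affine generator is a minimizer.
\end{itemize}
\end{theorem}

The value of PCA is the minimum in (a) restricted to $t\in\{0,1\}^d$. So a non-linear generator can at best share the $r$ inputs fractionally among the eigendirections. The proof is in Sec.~\ref{sec:pf2}. Part (c) comes from a small wrinkle, similar to the instability of self-organizing maps in \cite{Ritter}. Part (b) says that when no small wrinkle helps, no other generator helps either.

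We next turn to non-Gaussian data. Suppose that in some orthonormal basis $X=(X_1,\dots,X_r,X'')$, where the $r+1$ entries are independent and $X''\in\R^{d-r}$ has mean zero. Let $F_i$ be the CDF of $X_i$ and let $T_i=F_i^{-1}\circ\Phi$. With $H_k$ the orthonormal Hermite polynomials, define
\begin{equation}\label{eq:closed}
G^\circ(z)=\big(g_1(z_1),\dots,g_r(z_r),0\big),\qquad
g_i=RT_i=\sum_{k\ge0}\frac{\langle T_i,H_k\rangle}{1+\beta k}H_k .
\end{equation}
By \eqref{eq:R}, each $g_i$ is nondecreasing. The coupling $X_i=T_i(Z_i)$ is therefore optimal for $G^\circ$, and
\begin{equation}\label{eq:value}
\Loss(G^\circ)=\E\|X\|^2-\sum_{i\le r}\langle T_i,RT_i\rangle .
\end{equation}
We say that $X''$ is \emph{dominated by} $\mathcal N(0,\sigma^2\mathbf I)$ if $\E\phi(X'')\le\E\phi(\sigma V)$ for all convex $\phi$, where $V\sim\gamma_{d-r}$.

\begin{theorem}\label{thm:nongauss}
In this setting, the following hold.
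\begin{itemize}
\item[(a)] If $r=d$, then $G^\circ$ minimizes \eqref{eq:wgan}. If $r<d$, suppose that for some $a,\sigma>0$ each $T_i(w)-aw$ is nondecreasing and $X''$ is dominated by $\mathcal N(0,\sigma^2\mathbf I)$. If $\sigma^2\le\alpha a^2$, then $G^\circ$ minimizes \eqref{eq:wgan}.
\item[(b)] Suppose that one coordinate of $X''$ is $\mathcal N(0,\sigma^2)$ and that some $T_i$ is $C^1$. If $\sigma^2>\beta T_i'(w)g_i'(w)$ for some $w$, then $G^\circ$ is not a minimizer.
\end{itemize}
\end{theorem}

The proof is in Sec.~\ref{sec:pf3}. For $d=r=1$, the coefficients $\langle T_1,H_0\rangle$ and $\langle T_1,H_1\rangle$ are the optimal bias and slope found in \cite[Corollary 1]{Huang}. Formula \eqref{eq:closed} supplies the whole optimal activation function, in any dimension.

\begin{remark}
For Gaussian data, the conditions in (a) and (b) are complementary. They also match as $\beta\to0$ for non-Gaussian $X_i$ and $X''\sim\mathcal N(0,\sigma^2\mathbf I)$, provided that the $T_i'$ are continuous with polynomial growth and $a=\min_i\inf T_i'>0$. Indeed, $g_i'\to T_i'$ pointwise, so both thresholds for $\sigma^2$ are $(1+o(1))\beta a^2$.
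\end{remark}

\subsection{Asymptotically optimal generators under high dimension}\label{sec:highdim}
Data with i.i.d.\ coordinates have no spectral gap. The next theorem finds the optimal loss for such data when the penalty is small. Here $\lim_{d\to\infty}$ may be read as either the upper or the lower limit.

\begin{theorem}\label{thm:iid}
Let $X$ have i.i.d.\ coordinates with a density $p$ that is continuous and positive on a compact interval $I$ and zero elsewhere. Put $N=N(X_1)$, and let $r/d\to\kappa\in(0,1)$. Then
\begin{equation}\label{eq:iid1}
\lim_{d\to\infty}\frac{\Loss^*}{d}=(1+o(1))\,N\beta^{\kappa}\qquad\text{as }\beta\to0 .
\end{equation}
For the unpenalized WGAN over $L$-Lipschitz generators, or over generators with $\En(G)\le rL^2$,
\begin{equation}\label{eq:iid2}
\lim_{d\to\infty}\frac1d\inf_G\W^2(\mu,G\#\gamma_r)=(1+o(1))(1-\kappa)\Big(\frac{N}{L^{2\kappa}}\Big)^{\frac1{1-\kappa}}\qquad\text{as }L\to\infty .
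\end{equation}
Both values are asymptotically attained by generators $G(z)=c(\Theta z+B)$, where $\Theta$ has orthogonal columns of equal length and the periodic $1$-Lipschitz activation $c$ acts on each coordinate.
\end{theorem}

To first order, the data therefore enters only through its entropy. The lower bounds come from Theorem~\ref{thm:entropy}. For the upper bounds, we take a thin tube around an $r$-dimensional disc, with slightly more volume than the typical set of the data. We rotate it at random and fold it onto that set with $c$. The proof is in Sec.~\ref{sec:pf4}.

\section{The Proofs}\label{sec:proofs}

\subsection{Proof for Theorem \ref{thm:entropy}}\label{sec:pf1}
We will prove that, for all data and all generators,
\begin{equation}\label{eq:additive}
h(X)\le\frac d2\log2\pi+\frac12\Loss(G)+\frac r2\log\frac1\alpha .
\end{equation}
This implies the theorem. Apply it to $AX$ and $AG$ with $A=(M+\delta\mathbf I)^{-1/2}$. Their loss is at most $\Tr(AMA)\le d$, and $h(AX)=h(X)+\log\det A$. Letting $\delta\to0$ gives \eqref{eq:main}. Under an optimal coupling, $\Loss(G)=\Tr M\ge d(\det M)^{1/d}$, which gives \eqref{eq:slb}.

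Fix $0<\varepsilon<1$. For $u\in\R^n$, define
\[
f(u)=\Big(\sum_{i=1}^ne^{u_i/\varepsilon}\Big)^{\varepsilon},\qquad
\pi_i(u)=\frac{e^{u_i/\varepsilon}}{\sum_je^{u_j/\varepsilon}} .
\]
Then $f(u)\ge e^{\max_iu_i}$, all derivatives of $f$ grow at most exponentially, and
\begin{equation}\label{eq:hess}
\partial_if=f\pi_i,\qquad
\partial_i\partial_jf=f\Big[\pi_i\delta_{ij}+\frac{1-\varepsilon}{\varepsilon}(\pi_i\delta_{ij}-\pi_i\pi_j)\Big].
\end{equation}
In particular $\nabla^2f\succ0$. The first lemma is a curvature property of this Hessian, analogous to the semipositivity of the Fubini--Study metric in complex geometry.

\begin{lemma}\label{lem:curv}
Every operator $\mathcal D=\sum_{i,j}a_{ij}\partial_i\partial_j$ with constant real coefficients satisfies
\[
\mathcal D^2f\le(\nabla\mathcal Df)^T(\nabla^2f)^{-1}(\nabla\mathcal Df).
\]
\end{lemma}

\begin{proof}
Fix $u$, and put $\mathcal D_w=\mathcal D-w^T\nabla$ for $w\in\R^n$. At $u$, the left side minus the right side equals $\min_w\mathcal D_w^2f(u)$. So it suffices to find one $w$ with $\mathcal D_w^2f(u)\le0$.

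With $\pi=\pi(u)$, define for $x\in\R^n$
\[
m(x)=\sum_i\pi_ie^{x_i/\varepsilon},\qquad
\zeta_i(x)=\sqrt{\pi_i}\Big(\frac{e^{x_i/\varepsilon}}{m(x)}-1\Big).
\]
Direct substitution shows that
\begin{equation}\label{eq:kernel}
f(u+x+x')=f(u)\,m(x)^\varepsilon m(x')^\varepsilon\big(1+\zeta(x)^T\zeta(x')\big)^\varepsilon .
\end{equation}
The vector $\zeta(x)$ is orthogonal to $(\sqrt{\pi_i})_i$ and vanishes at $x=0$. So the map $x\mapsto(m^\varepsilon,m^\varepsilon\zeta)$ takes values in a linear space of dimension $n$. Its differential at $0$ sends $x$ to $\big(\pi^Tx,\,(\sqrt{\pi_i}(x_i-\pi^Tx)/\varepsilon)_i\big)$. This is injective, hence onto that space. We can therefore choose $w$ so that $\mathcal D_w$ annihilates $m^\varepsilon$ and every $m^\varepsilon\zeta_i$ at $0$.

Apply $\mathcal D_w$ to \eqref{eq:kernel} in $x$ and in $x'$, at $x=x'=0$, and expand the last factor in powers of $\zeta(x)^T\zeta(x')$. The powers $0$ and $1$ contribute nothing, by the choice of $w$. The remainder after the power $2$ vanishes to third order in $x$, so it contributes nothing either. Hence
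\[
\mathcal D_w^2f(u)=f(u)\frac{\varepsilon(\varepsilon-1)}2\sum_{i,j}\big(\mathcal D_w[m^\varepsilon\zeta_i\zeta_j](0)\big)^2\le0 .\qedhere
\]
\end{proof}

We combine this with the following known inequality.

\begin{lemma}[\cite{Cordero}, Theorem 4]\label{lem:BL}
Let $Y\sim\gamma_n$. Let $A(y)$ be a $C^2$ family of positive definite $n\times n$ matrices with $\E\|A(Y)\|_F<\infty$. Suppose that at every $y\in\R^n$, and for all $v_1,\dots,v_n\in\R^n$,
\begin{equation}\label{eq:nakano}
\sum_{j,k}v_k^T(\partial_j\partial_kA)v_j\le\Big\|A^{-1/2}\sum_j(\partial_jA)v_j\Big\|^2 .
\end{equation}
Then every $C^1$ map $F:\R^n\to\R^n$ with $\E[F^TAF]<\infty$ satisfies
\[
\min_{v\in\R^n}\E\big[(F+v)^TA(F+v)\big]\le\sum_j\E\big[(\partial_jF)^TA\,\partial_jF\big],
\]
where all functions are evaluated at $Y$.
\end{lemma}

This is the cited theorem for the weight $A(y)e^{-\|y\|^2/2}$. Condition \eqref{eq:nakano} says that $A$ is N-log-concave \cite[(9) and Definition 1]{Cordero}, and the Gaussian factor adds the identity to the operator $-\mathbf\Theta$ there.

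For a positive semidefinite $n\times n$ matrix $Q$, a vector $b\in\R^n$ and a probability vector $\nu$ with positive entries, define
\[
J(Q,b)=\E f(b+Q^{1/2}Y),\qquad \Psi_\nu(Q)=\min_{b}\big\{J(Q,b)-\nu^Tb\big\}.
\]
The minimum is attained, since $J(Q,b)\ge f(b)\ge e^{\max_ib_i}$ by Jensen's inequality.

\begin{lemma}\label{lem:concave}
The function $\Psi_\nu$ is concave. If $\nabla_bJ(Q_0,b_0)=\nu$, then for every $Q_1\succeq0$,
\begin{equation}\label{eq:tangent}
\Psi_\nu(Q_1)\le J(Q_0,b_0)-\nu^Tb_0+\frac12\Tr\big[\nabla_b^2J(Q_0,b_0)\,(Q_1-Q_0)\big].
\end{equation}
\end{lemma}

\begin{proof}
For $Q\succ0$, the function $J$ is smooth and $\nabla_b^2J\succ0$. So $\Psi_\nu$ is smooth there, by the implicit function theorem. Fix such a $Q$, its minimizer $b$, and a symmetric matrix $\Delta$. Put $S=Q^{1/2}$ and $B=S^{-1}\Delta S^{-1}$. For any $v\in\R^n$ and small $|t|$, the function
\[
\psi(t)=\E f\big(b+\tfrac t2v+S(\mathbf I+tB)^{1/2}Y\big)-\nu^T\big(b+\tfrac t2v\big)
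\]
satisfies $\psi(t)\ge\Psi_\nu(Q+t\Delta)$, with equality at $t=0$.

Let $A(y)=\nabla^2f(b+Sy)$ and $F(y)=SBy$. Differentiation and Gaussian integration by parts give
\begin{align*}
4\psi''(0)&=\E\big[(F+v)^TA(F+v)\big]-\E\big[\nabla f(b+SY)^TSB^2Y\big]\\
&=\E\big[(F+v)^TA(F+v)\big]-\E\Tr(BSASB).
\end{align*}
The last trace equals $\sum_j(\partial_jF)^TA\,\partial_jF$. Condition \eqref{eq:nakano} is Lemma~\ref{lem:curv} for $\mathcal D=\sum_j(s_j^T\nabla)(v_j^T\nabla)$, where $s_j$ is the $j$th column of $S$. By Lemma~\ref{lem:BL}, some $v$ gives $\psi''(0)\le0$. Hence $\frac{d^2}{dt^2}\Psi_\nu(Q+t\Delta)\le0$ at $t=0$, and $\Psi_\nu$ is concave on positive definite matrices.

For any $Q\succeq0$, the value $J(Q+\delta\mathbf I,b)$ decreases to $J(Q,b)$ as $\delta\downarrow0$. So $\Psi_\nu(Q+\delta\mathbf I)\to\Psi_\nu(Q)$, and concavity extends to all $Q\succeq0$.

Finally, $b_0$ is the minimizer for $Q_0$. With $Q_t=(1-t)Q_0+tQ_1$, concavity gives
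\[
\Psi_\nu(Q_1)-\Psi_\nu(Q_0)\le\frac{\Psi_\nu(Q_t)-\Psi_\nu(Q_0)}t\le\frac{J(Q_t,b_0)-J(Q_0,b_0)}t .
\]
As $t\downarrow0$, the right side tends to the last term of \eqref{eq:tangent}, by the Gaussian interpolation formula.
\end{proof}

We now prove \eqref{eq:additive}. By continuity we may assume $G\in C_c^\infty$. Index the coordinates of $\R^n$ by a finite set $\Lambda\subset\R^r$. Put
\[
s=\alpha^{-1/2},\qquad\ell=\frac1{\beta s},\qquad\text{so that}\qquad s^2=1+\frac1\beta,\qquad\frac1\beta-\ell^2=\beta\ell^2 .
\]
Define
\[
\vartheta(w)=\Big(\sum_{z\in\Lambda}e^{-\|w-z\|^2/(2\beta\varepsilon)}\Big)^{\varepsilon},\qquad C=\int\vartheta\,d\gamma_r .
\]
Let $W$ have law $\vartheta\gamma_r/C$. Given $W$, draw $\hat Z,\hat Z'\in\Lambda$ independently, with probabilities proportional to $e^{-\|W-z\|^2/(2\beta\varepsilon)}$. Let $\nu$ be the law of $\hat Z$. We apply Lemma~\ref{lem:concave} with
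\[
Q_0(z,z')=\ell^2z^Tz',\qquad Q_1(z,z')=G(z)^TG(z'),\qquad b_0(z)=-\frac{\|z\|^2}{2\beta}-\log(Cs^r).
\]

A Gaussian vector with covariance $Q_0$ is $(\ell z^Ty)_{z\in\Lambda}$ with $y\sim\gamma_r$. Substitute $y=sw$, so that $\gamma_r(dy)=s^re^{-\|w\|^2/(2\beta)}\gamma_r(dw)$. Adding $t$ to all coordinates multiplies $f$ by $e^t$, and therefore
\[
f\big((b_0(z)+\ell z^Ty)_{z}\big)\,\gamma_r(dy)=C^{-1}\vartheta(w)\,\gamma_r(dw).
\]
The weights $\pi$ at this point form the conditional law of $\hat Z$ given $W=w$. Thus $J(Q_0,b_0)=1$ and $\nabla_bJ(Q_0,b_0)=\nu$. By \eqref{eq:hess}, for $\Delta=Q_1-Q_0$,
\[
\Tr\big[\nabla_b^2J(Q_0,b_0)\Delta\big]=\E\Delta(\hat Z,\hat Z)+\frac{1-\varepsilon}\varepsilon\,\E\big[\Delta(\hat Z,\hat Z)-\Delta(\hat Z,\hat Z')\big].
\]
So \eqref{eq:tangent} becomes
\begin{equation}\label{eq:upper}
\Psi_\nu(Q_1)\le1+r\log s+\frac12\E\|G(\hat Z)\|^2+\mathcal R,
\end{equation}
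where
\[
\mathcal R=\log C+\frac{\beta\ell^2}2\E\|\hat Z\|^2+\frac{1-\varepsilon}{4\varepsilon}\,\E\Big[\|G(\hat Z)-G(\hat Z')\|^2-\ell^2\|\hat Z-\hat Z'\|^2\Big].
\]

For a lower bound, take any $b$ and any coupling of $X$ with $\hat Z$. We have
\[
J(Q_1,b)\ge\int\exp\Big(\max_z\{b(z)+G(z)^Tx\}\Big)\gamma_d(dx).
\]
Write this integral as an expectation under $\mu$, discarding the set where the density of $\mu$ vanishes. Jensen's inequality gives
\[
J(Q_1,b)-1\ge\log J(Q_1,b)\ge\nu^Tb+\E[G(\hat Z)^TX]-\frac12\E\|X\|^2-\frac d2\log2\pi+h(X).
\]
Combining this with \eqref{eq:upper} and choosing the best coupling, we obtain
\begin{equation}\label{eq:discrete}
h(X)\le\frac d2\log2\pi+\frac12\W^2(\mu,G\#\nu)+\frac r2\log\frac1\alpha+\mathcal R .
\end{equation}
Now let $\Lambda$ increase to $\varepsilon\mathbb Z^r$, and then let $\varepsilon\to0$. Appendix~\ref{app:limit} shows that $\W(\nu,\gamma_r)\to0$ and $\mathcal R\to\frac\beta2\En(G)$. Since $G$ is Lipschitz, \eqref{eq:additive} follows. \qed

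\subsection{Proof for Theorem \ref{thm:gauss}}\label{sec:pf2}
We may take $\mathbf K$ diagonal. Fix $G$ and an optimal coupling, so that $\Loss(G)=\sum_iM_{ii}$. Since $\bar X_i$ has mean zero, \eqref{eq:fixed} gives
\begin{equation}\label{eq:poincare}
M_{ii}\ge\lambda_i-\langle\bar X_i,R\bar X_i\rangle\ge\lambda_i-\frac{\E\bar X_i^2}{1+\beta}\ge\alpha\lambda_i .
\end{equation}
So we can define $t_i\in[0,1]$ by $\min\{M_{ii},\lambda_i\}=\lambda_i\alpha^{t_i}$. Apply \eqref{eq:main} to the coordinates of $X$ and $G$ with $t_i>0$, if there are any. With Hadamard's inequality, it gives
\[
\prod_{i:\,t_i>0}\lambda_i\alpha^{t_i}=\prod_{i:\,t_i>0}M_{ii}\ge\alpha^r\prod_{i:\,t_i>0}\lambda_i .
\]
Hence $\sum_it_i\le r$, which proves (a).

Suppose that $\lambda_{r+1}\le\alpha\lambda_r$. Let $t^*$ consist of $r$ ones followed by zeros. The function $\sum_i\lambda_i\alpha^{t_i}$ is strictly convex, and its tangent at $t^*$ gives
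\begin{align*}
\sum_i\lambda_i\alpha^{t_i}-\Loss(G_{\rm PCA})
&\ge\log\frac1\alpha\cdot\Big[\sum_{i\le r}\alpha\lambda_i(1-t_i)-\sum_{i>r}\lambda_it_i\Big]\\
&\ge\log\frac1\alpha\cdot\alpha\lambda_r\Big(r-\sum_it_i\Big)\ge0 .
\end{align*}
So $G_{\rm PCA}$ is optimal, as are its compositions with orthogonal maps, and every minimizer has $t=t^*$.

For a minimizer, equality thus holds throughout \eqref{eq:poincare} when $i\le r$. This means that $X_i=\bar X_i(Z)$ is linear in $Z$. Hence $X_i=\sqrt{\lambda_i}(OZ)_i$ for $i\le r$, with $O$ orthogonal. Then $Z$ is independent of the other coordinates of $X$, so $\bar X_j=0$ for $j>r$. The equality case of \eqref{eq:fixed} gives $G(z)=G_{\rm PCA}(Oz)$, which proves (b).

Part (c) is Theorem~\ref{thm:nongauss}(b) with $T_i(w)=\sqrt{\lambda_i}\,w$ and $\sigma^2=\lambda_{r+1}$. Indeed, $G^\circ=G_{\rm PCA}$ and $\beta T_r'g_r'=\alpha\lambda_r$. That statement is proved directly in Appendix~\ref{app:wrinkle}. \qed

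\subsection{Proof for Theorem \ref{thm:nongauss}}\label{sec:pf3}
Part (b) is proved in Appendix~\ref{app:wrinkle}. For (a), we use Borell's inequality \cite{Borell} in its functional form \cite{MosselNeeman}. If $u,v:\R^r\to[0,1]$ have the same Gaussian means as the functions $1_{(x,\infty)}$ and $1_{(y,\infty)}$ on $\R$, then
\[
\langle u,\mathsf P_tv\rangle\le\langle1_{(x,\infty)},\mathsf P_t1_{(y,\infty)}\rangle\qquad\text{for all }t\ge0 .
\]
Let $\xi\sim\gamma_1$ be coupled with $Z$ in any way, and write $\bar A=\E[A(\xi)\mid Z]$. Then
\begin{equation}\label{eq:rearr}
\langle\bar A,R\bar B\rangle\le\langle A,RB\rangle\qquad\text{for all nondecreasing }A,B\in L^2(\gamma_1).
\end{equation}
For indicators of right half-lines, this is Borell's inequality integrated as in \eqref{eq:R}. Equality holds if $A$ or $B$ is constant. The general case follows by taking positive combinations and $L^2$ limits.

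Fix a coupling of $X$ and $Z$, and realize $X_i=T_i(\xi_i)$ with $\xi\sim\gamma_r$ independent of $X''$. By \eqref{eq:fixed} and \eqref{eq:value}, it suffices to show
\begin{equation}\label{eq:goal}
\sum_{i\le d}\langle\bar X_i,R\bar X_i\rangle\le\sum_{i\le r}\langle T_i,RT_i\rangle .
\end{equation}
For $r=d$, this follows from \eqref{eq:rearr} with $A=B=T_i$.

Let $r<d$. By Strassen's theorem \cite{Strassen}, the domination hypothesis provides $V\sim\gamma_{d-r}$ with $\E[\sigma V\mid X'']=X''$. Take $(V,X'')$ independent of $\xi$, and take $Z$ conditionally independent of $(\xi,V)$ given $X$. Then $\E[\sigma V\mid Z]=\E[X''\mid Z]$.

Put $\bar\xi_i=\E[\xi_i\mid Z]$. Theorem~\ref{thm:gauss}(b) applies to the Gaussian vector $(a\xi,\sigma V)$. Together with \eqref{eq:fixed}, it gives
\begin{equation}\label{eq:gausspart}
a^2\sum_{i\le r}\langle\bar\xi_i,R\bar\xi_i\rangle+\sum_{j>r}\langle\bar X_j,R\bar X_j\rangle\le\frac{ra^2}{1+\beta}.
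\end{equation}
For $i\le r$, write $T_i(w)=aw+S_i(w)$ with $S_i$ nondecreasing. Expand $\langle\bar X_i,R\bar X_i\rangle$ and apply \eqref{eq:rearr} to the terms that contain $S_i$. This yields
\[
\langle\bar X_i,R\bar X_i\rangle-a^2\langle\bar\xi_i,R\bar\xi_i\rangle\le\langle T_i,RT_i\rangle-\frac{a^2}{1+\beta}.
\]
Summing over $i\le r$ and adding \eqref{eq:gausspart} gives \eqref{eq:goal}. \qed

\subsection{Proof for Theorem \ref{thm:iid}}\label{sec:pf4}
The lower bound in \eqref{eq:iid1} is \eqref{eq:slb}. For \eqref{eq:iid2}, note that an $L$-Lipschitz generator has $\En(G)\le rL^2$. Put $D_0=(N/L^{2\kappa})^{1/(1-\kappa)}$ and $\beta=D_0/L^2$, so that $N\beta^\kappa=D_0$. By \eqref{eq:slb},
\[
\frac1d\W^2(\mu,G\#\gamma_r)\ge N\alpha^{r/d}-\frac rd\beta L^2\ \longrightarrow\ \big((1+\beta)^{-\kappa}-\kappa\big)D_0 .
\]
Since $\beta\to0$ as $L\to\infty$, this is the required lower bound. The upper bounds come from the next lemma.

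\begin{lemma}\label{lem:achieve}
Fix $\eta>0$, and define $D$ by $L^{2\kappa}D^{1-\kappa}=Ne^{8\eta}$. There is a periodic $1$-Lipschitz function $c$ with the following property. For all large $L$, there are generators $G(z)=c(\Theta z+B)$ with $\Theta^T\Theta=L^2\mathbf I$ and
\[
\limsup_{d\to\infty}\frac1d\W^2(\mu,G\#\gamma_r)\le(1+\eta)(1-\kappa)D .
\]
\end{lemma}

As $\eta$ is arbitrary, the lemma gives \eqref{eq:iid2}. For \eqref{eq:iid1}, take $L^2=Ne^{8\eta}\beta^{\kappa-1}$. Then $\beta L^2=D=Ne^{8\eta}\beta^\kappa$, and $\limsup_d\Loss(G)/d\le(1+\eta)D$.

\begin{proof}[Proof of Lemma \ref{lem:achieve}]
Write $h=h(X_1)$. Terms $o(d)$ are taken with $\eta$ and $L$ fixed.

\emph{Step 1: the activation.} Split $I$ into consecutive intervals $I_1,\dots,I_m$, on each of which $\max p/\min p\le e^{\eta/2}$. Fix $P$ so large that there are integers $n_j\ge1$ with $2n_j\le Pp\le2n_je^\eta$ on $I_j$. Put $n(x)=n_j$ on $I_j$.

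Start at the left end of $I$. Sweep back and forth across $I_1$ a total of $2n_1-1$ times, then across $I_2$ a total of $2n_2-1$ times, and so on. Finally, return to the start in one sweep. Move at speed $2n(x)/(Pp(x))\le1$. The time spent in $dx$ is $Pp(x)\,dx$, so this path extends to a $P$-periodic $1$-Lipschitz function $c$. If $V_1$ is uniform modulo $P$, then $c(V_1)$ has density $p$.

Put
\[
\Gamma(v)=\{t\in\R:c(v+t)=c(v)\},\qquad\omega(v)=\frac P{2n(c(v))}.
\]
For almost every $v$, the set $\Gamma(v)$ consists of $2n(c(v))$ cosets of $P\mathbb Z$ and contains $0$. Also $\E\log\omega(V_1)\le h+\eta$. By dominated convergence, we can fix $\lambda>0$ with
\begin{equation}\label{eq:near}
\E\log\Big[\omega(V_1)\sum_{t\in\Gamma(V_1)}e^{-\lambda t^2}\Big]\le h+2\eta .
\end{equation}
Let $\phi_\tau$ be the $\mathcal N(0,\tau)$ density. Poisson summation on each coset gives
\begin{equation}\label{eq:far}
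\omega(v)\sum_{t\in\Gamma(v)}\phi_\tau(t)\le\theta(\tau):=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2\tau/P^2}.
\end{equation}

\emph{Step 2: a random generator.} Let $\mathcal K$ be the product of the centered ball of radius $L\sqrt r$ in $\R^r$ and the centered ball of radius $\sqrt{D(d-r)}$ in $\R^{d-r}$. By the choice of $D$, its volume satisfies
\begin{equation}\label{eq:vol}
\log|\mathcal K|=d(h+4\eta)+o(d).
\end{equation}
Take $Y$ uniform on $\mathcal K$, $U$ uniform on the orthogonal group, and $B$ uniform on $[0,P)^d$, all independent. Define
\[
G(z)=c\big(U(Lz,0)+B\big),\qquad\hat X=c(UY+B),
\]
and let $\hat\mu$ be the law of $\hat X$ given $(U,B)$. Couple $LZ$ with the first block of $Y$ so that they have the same direction. Their norms both concentrate at $L\sqrt r$, so their mean squared distance is $o(d)$. As $c$ is $1$-Lipschitz, for every $(U,B)$,
\begin{equation}\label{eq:tube}
\W^2(\hat\mu,G\#\gamma_r)\le(d-r)D+o(d).
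\end{equation}

\emph{Step 3: the relative entropy of $\hat\mu$.} The vector $V=UY+B$ modulo $P$ has i.i.d.\ uniform coordinates and is independent of $(U,Y)$. Write $\omega(V)=\prod_i\omega(V_i)$ and $\Gamma(V)=\prod_i\Gamma(V_i)$. By the change of variables formula,
\[
\frac{d\hat\mu}{d\mu}(\hat X)=\omega(V)\sum_{t\in\Gamma(V)}\frac{1_{\mathcal K}(Y+U^Tt)}{|\mathcal K|}.
\]
Jensen's inequality, conditionally on $V$, gives
\begin{equation}\label{eq:KL}
\E\,\mathrm{KL}(\hat\mu\|\mu)\le\E\log\Big[\omega(V)\sum_{t\in\Gamma(V)}q(t)\Big],\qquad q(t):=\frac{\P(Y+U^Tt\in\mathcal K)}{|\mathcal K|}.
\end{equation}
Here $q$ is the density of $U(Y'-Y)$, with $Y'$ an independent copy of $Y$. It is radial, and it is nonincreasing in $\|t\|$ because $\mathcal K$ is convex. It vanishes for $\|t\|^2>4d(L^2+D)$. Put $\tau_0=\eta/\lambda$, and split the bracket in \eqref{eq:KL} as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the terms with $\|t\|^2\le d\tau_0$.

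Since $q\le1/|\mathcal K|$,
\[
\Sigma_1\le\frac{e^{\eta d}}{|\mathcal K|}\prod_{i=1}^d\Big[\omega(V_i)\sum_{t\in\Gamma(V_i)}e^{-\lambda t^2}\Big].
\]
The logarithms of the factors are bounded and i.i.d. By \eqref{eq:near}, \eqref{eq:vol} and the law of large numbers, $\E\log(1+\Sigma_1)=o(d)$.

For $\Sigma_2$, consider a shell $j-1<\|t\|^2\le j$ with an integer $j>d\tau_0$, and put $\tau=j/d$. By monotonicity, $q(t)$ is at most $\P(\|Y'-Y\|\le\|t\|)$ divided by the volume of the ball of radius $\|t\|$. Looking only at the first block bounds this probability by $(j/(rL^2))^{r/2}$. Uniformly over the shells, the reciprocal of the volume is at most
\[
e^{o(d)}(2\pi e\tau)^{-d/2}\le e^{o(d)}\prod_i\phi_\tau(t_i).
\]
By \eqref{eq:far}, the shell contributes at most
\[
e^{o(d)}\min\Big\{1,\Big(\frac{\tau d}{rL^2}\Big)^{r/2}\Big\}\,\theta(\tau)^d .
\]
Take $L$ so large that $(\kappa L)^{-\kappa/2}\theta(\tau_0)\le1$. Since $\theta$ is decreasing, the contribution is at most $e^{o(d)}$ for $\tau\le L$, and at most $e^{o(d)}\theta(L)^d$ for $\tau>L$. There are $O(d)$ shells and $\theta\ge1$, so $\Sigma_2\le e^{o(d)}\theta(L)^d$.

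Using $\log(\Sigma_1+\Sigma_2)\le\log(1+\Sigma_1)+\log(1+\Sigma_2)$ in \eqref{eq:KL}, we find a pair $(U,B)$ with
\[
\mathrm{KL}(\hat\mu\|\mu)\le d\log\theta(L)+o(d).
\]

\emph{Step 4: the Wasserstein distance.} Since $\mu$ is a product measure, Marton's inequality \cite{Marton} couples $\hat\mu$ and $\mu$ so that the expected number of differing coordinates is at most $\sqrt{d\,\mathrm{KL}(\hat\mu\|\mu)/2}$. Both measures live on $I^d$, so
\[
\limsup_{d\to\infty}\frac1d\W^2(\hat\mu,\mu)\le|I|^2\sqrt{\tfrac12\log\theta(L)} .
\]
The right side decays exponentially in $L$, whereas $D$ decays only polynomially. The triangle inequality and \eqref{eq:tube} complete the proof.
\end{proof}

\section{Examples}\label{sec:examples}
The following values come directly from the theorems.

\emph{Gaussian data.} Let $\mathbf K=\mathrm{diag}(2,1)$ and $r=1$. The linear generator along the first axis is optimal among all generators exactly when $\beta\ge1$.

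\emph{Laplace components.} Let $X_1,\dots,X_r$ be Laplace with unit variance, the distribution used in the experiments of \cite{Huang}. Then
\[
T_i'(w)=\frac{\Phi'(w)}{\sqrt2\,(1-\Phi(|w|))}\ge\frac1{\sqrt\pi}.
\]
Let the remaining coordinates be independent, centered and bounded by $\rho$. Each is dominated in convex order by $\rho\,\mathrm{sign}(V)=\E[\sigma V\mid\mathrm{sign}(V)]$, where $V\sim\gamma_1$ and $\sigma=\rho\sqrt{\pi/2}$. So the non-linear generator \eqref{eq:closed} is globally optimal whenever $\rho^2\le2\alpha/\pi^2$, for all $r$ and $d$.

\emph{Uniform data.} Let $X$ be uniform on $[0,1]^d$ and $r=2d/3$. Every affine generator has loss at least $1/36$ per coordinate, whatever $\beta$ is. The optimal loss per coordinate is asymptotic to $\beta^{2/3}/(2\pi e)$, and the activation in Lemma~\ref{lem:achieve} can be taken to be the triangle wave.

\section{Conclusion}
We proved a sharp entropy bound for the Jacobian-penalized WGAN that holds for all non-linear generators. It gives the exact condition under which the linear PCA solution remains optimal, a closed-form solution for a class of non-Gaussian data, and the high-dimensional loss for bounded i.i.d.\ data under a small penalty. We have not determined $\Loss^*$ for Gaussian data when $\lambda_{r+1}>\alpha\lambda_r$, and we do not claim that Theorem~\ref{thm:gauss}(a) is tight there. Extending Theorem~\ref{thm:iid} to unbounded or dependent data also remains open.

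\appendices

\section{The limit in \eqref{eq:discrete}}\label{app:limit}
Fix $\varepsilon$. Put $a_z=e^{-\|w-z\|^2/(2\beta\varepsilon)}$ and $\Sigma=\sum_{z\in\Lambda}a_z$. Up to the factor $1/C$, the density of $(W,\hat Z,\hat Z')$ with respect to $\gamma_r$ and counting measure is $\Sigma^{\varepsilon-2}a_za_{z'}$. Since $\Sigma\ge\sqrt{a_za_{z'}}$, this is at most
\[
(a_za_{z'})^{\varepsilon/2}=\exp\Big(-\frac{\|w-z\|^2+\|w-z'\|^2}{4\beta}\Big).
\]
By dominated convergence, as $\Lambda\uparrow\varepsilon\mathbb Z^r$, the constant $C$ converges and the law of $(W,\hat Z,\hat Z')$ converges with all moments. So \eqref{eq:discrete} holds for $\Lambda=\varepsilon\mathbb Z^r$.

For this $\Lambda$ and given $W=w$, the vector $\zeta=(\hat Z-w)/\sqrt{\beta\varepsilon}$ lies on a translate of $\delta\mathbb Z^r$, where $\delta=\sqrt{\varepsilon/\beta}$. Its weights are proportional to $e^{-\|\zeta\|^2/2}$. Riemann sums of a continuous function of polynomial growth against this weight converge as $\delta\to0$, uniformly over translates. Hence, as $\varepsilon\to0$,
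\[
\vartheta(w)=\big[(2\pi\beta/\varepsilon)^{r/2}(1+o(1))\big]^\varepsilon\to1
\]
uniformly in $w$, and $C\to1$. Define $\zeta'$ from $\hat Z'$ in the same way. Then $(W,\zeta,\zeta')$ converges in law, with all moments, to three independent standard Gaussian vectors.

It follows that $\W(\nu,\gamma_r)\to0$, that $\E\|\hat Z\|^2\to r$, and that $\E\|\hat Z-\hat Z'\|^2/\varepsilon\to2\beta r$. Since $G\in C_c^\infty$, Taylor's formula gives
\[
G(\hat Z)-G(\hat Z')=\sqrt{\beta\varepsilon}\,\nabla G(W)(\zeta-\zeta')+O\big(\varepsilon(\|\zeta\|^2+\|\zeta'\|^2)\big),
\]
so $\E\|G(\hat Z)-G(\hat Z')\|^2/\varepsilon\to2\beta\En(G)$. Therefore
\[
\mathcal R\to\frac{\beta\ell^2r}2+\frac\beta2\En(G)-\frac{\beta\ell^2r}2=\frac\beta2\En(G).
\]

\section{Proof of Theorem \ref{thm:nongauss}(b)}\label{app:wrinkle}
Write $T=T_i$ and $g=g_i$. The function $g$ solves $g-\beta(g''-wg')=T$, so it is $C^2$. Let $X_l=T_l(\xi_l)$ for $l\le r$, and write $\xi=\xi_i$. Let $X_j=\sigma V$ be the Gaussian coordinate of $X''$.

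For $k,\chi\in C_c^\infty(\R)$, put $\rho(v)=v\chi(v)-\chi'(v)$ and consider the compactly supported vector field
\[
(w,v)\mapsto\Big(k'(w)\rho(v),\ \big(k''(w)-wk'(w)\big)\chi(v)\Big).
\]
Its product with the density of $\gamma_2$ is divergence free, so its flow preserves $\gamma_2$. Let $\xi^\tau$ be the first coordinate at time $\tau$ of the flow started at $(\xi,V)$. Then $\xi^\tau=\xi+\tau k'(\xi)\rho(V)+O(\tau^2)$ uniformly, and $\xi^\tau=\xi$ outside a compact set.

Use the coupling $Z_i=\xi^\tau$ and $Z_l=\xi_l$ for $l\ne i$, under which $Z\sim\gamma_r$. Let $G^\tau$ be $G^\circ$ with its $j$th coordinate replaced by $\tau\sigma k(z_i)/\beta$. Since $\xi$ and $\xi^\tau$ have the same law, $\E\int_\xi^{\xi^\tau}T(x)g'(x)\,dx=0$. Therefore
\begin{align*}
\E\big[T(\xi)(g(\xi)-g(\xi^\tau))\big]&=\E\int_\xi^{\xi^\tau}\big(T(x)-T(\xi)\big)g'(x)\,dx\\
&=\frac{\tau^2}2\,\E[T'g'k'^2]\,\E\rho^2+o(\tau^2),
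\end{align*}
where the last expectations are under $\gamma_1$. Also, $\E[Vk(\xi^\tau)]=\tau\,\E k'^2\,\E[V\rho(V)]+O(\tau^2)$. Adding the changes in coordinates $i$ and $j$ gives
\begin{multline*}
\limsup_{\tau\to0}\frac{\Loss(G^\tau)-\Loss(G^\circ)}{\tau^2}\\
\le\E[T'g'k'^2]\,\E\rho^2+\frac{\sigma^2}\beta\,\E k'^2\,\big(1-2\E[V\rho(V)]\big)+\frac{\sigma^2}{\beta^2}\,\E k^2 .
\end{multline*}
Take $\chi$ to be a wider and wider cutoff, so that $\rho(v)\to v$ in $L^2(\gamma_1)$. The right side tends to
\[
\E\Big[\Big(T'g'-\frac{\sigma^2}\beta\Big)k'^2\Big]+\frac{\sigma^2}{\beta^2}\,\E k^2 .
\]
By hypothesis, $T'g'-\sigma^2/\beta$ is negative and bounded away from zero near some point $w$. Let $k$ be a bump whose support shrinks to $w$. Then $\E k^2/\E k'^2\to0$, so the expression becomes negative. Hence $\Loss(G^\tau)<\Loss(G^\circ)$ for suitable $k$, $\chi$ and $\tau$. \qed

\end{document}
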